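# Predictive Control with Learning-Based Terminal Costs: A Short Proof of Stability and Suboptimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Moreno-Mora, Beckenbach and Streif studied model predictive control with a terminal cost obtained by approximate value iteration. They showed that, for long enough horizons and on a given sublevel set of the value function, it is recursively feasible, asymptotically stabilizing and optimal up to a constant factor. We give a short, self-contained proof. It needs only a positive definite stage cost, a nonnegative terminal cost, and their assumption that the optimal costs of all horizons are locally bounded by one multiple of the stage cost. A single scalar estimate, valid along any admissible trajectory, yields both the decrease of the value function and the comparison with the infinite-horizon optimum. The proof neither locates the terminal state nor uses a terminal controller or any theory of value iteration. The horizon is explicit and no longer than the original one, except by one step in a borderline case.

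*Keywords:* model predictive control; approximate value iteration; recursive feasibility; suboptimality.

## 1. INTRODUCTION

Model predictive control (MPC) solves a constrained finite-horizon problem at every time step and applies the first optimal input. The classical stability proof shifts the optimal input sequence and appends one step of a terminal controller, for which the terminal cost is a Lyapunov function (Mayne et al., 2000). Without a terminal constraint, one must also show that the predicted terminal state lies where this controller works. See Limon et al. (2006) and, for a recent use of this route, Perez et al. (2026).

A terminal cost learned by approximate value iteration satisfies the Lyapunov inequality only locally and up to an error (Heydari, 2016). Moreno-Mora et al. (2022), abbreviated MBS below, proved that a long enough horizon nevertheless gives recursive feasibility, asymptotic stability and a suboptimality bound. Their proof of this result, their Theorem 5, combines the shift argument with three ingredients:

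- a decrease property of the learned controller, adapted from Heydari (2016);
- a lemma locating the terminal state, imported from Köhler and Allgöwer (2021);
- a comparison of the learned cost with a perturbed infinite-horizon problem, imported from Heydari (2016).

It has long been known that the terminal cost need not be a Lyapunov function if the horizon is long (Grimm et al., 2005; Jadbabaie and Hauser, 2005). The averaging argument of Grimm et al. is short, but it is stated under global hypotheses. It also gives horizons of order $\gamma^2$ in the controllability constant $\gamma$ (see Köhler et al., 2023, Theorem 1), where MBS obtain order $\gamma\log\gamma$. The latter order comes from geometric decay estimates (Tuna et al., 2006; Grüne and Rantzer, 2008), and the sharpest constants come from a linear program (Grüne, 2009; Grüne et al., 2010; Köhler et al., 2023). Boccia et al. (2014) treat local hypotheses and state constraints on sublevel sets, without a terminal cost.

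We prove the theorem of MBS without any of its three ingredients. Fix a number that is at most the optimal cost, regard it as a budget, and subtract from it the stage costs of an *arbitrary* admissible trajectory. What remains of the budget decays first linearly and then geometrically. Applied to the tail of the current prediction, this gives recursive feasibility and the decrease of the value function at once. Applied to an infinite trajectory, it gives the suboptimality bound.

The closest earlier argument is Part II of the proof of Theorem 5 in Köhler and Allgöwer (2021). The linear and geometric phases, and the constant $N_0$ below, are theirs. They track the cost-to-go along an optimal trajectory, and then need a terminal controller and a separate analysis of the infinite-horizon problem. The inequalities that we use, obtained by following a trajectory for some steps and then re-optimizing, also occur as constraints in Grüne's linear program. Our contribution is to run the recursion on the remaining budget, so that one lemma does all the work.

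Section 2 describes the control scheme, and Section 3 contains the complete proof. Section 4, which the proof does not need, compares the constants with those of MBS. Section 5 concludes.

*Notation.* The integers not smaller than $i$ form the set $\mathbb Z_i$. We write $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ for rounding down and up. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing bijections of $[0,\infty)$.

## 2. PROBLEM SETUP AND PRELIMINARIES

The system and its constraints are
$$x(k+1)=f(x(k),u(k)),\qquad (x(k),u(k))\in\mathbb D=\mathbb X\times\mathbb U, \tag{1}$$
with $x(0)=x_0$. Here $f$ is continuous, $f(0,0)=0$, and $\mathbb D\subset\mathbb R^n\times\mathbb R^m$ is a compact neighborhood of the origin. A finite or infinite trajectory is called *admissible* if it obeys (1). The stage cost is $l(x,u)=Q(x)+u^\top Ru$, with $Q\ge0$ continuous and $R\succ0$. In particular, $l(x,u)\ge l(x,0)$.

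*Assumption 1.* For some $\underline\alpha_l,\overline\alpha_l\in\mathcal K_\infty$ and all $x$, we have $\underline\alpha_l(\|x\|)\le l(x,0)\le\overline\alpha_l(\|x\|)$.

### 2.1 Approximate Value Iteration

On a compact neighborhood $\Omega$ of the origin, MBS compute nonnegative functions by
$$\hat V^{i+1}(x)=\min_u\big[l(x,u)+\hat V^i(f(x,u))\big]+e^i(x),\qquad x\in\Omega. \tag{2}$$
The minimizer is denoted by $h^i(x)$. The iteration stops at an index $i$ at which, on $\Omega$,
$$|e^i(x)|\le c_e\,l(x,0),\qquad |\hat V^{i+1}(x)-\hat V^i(x)|\le c_\delta\,l(x,0), \tag{3}$$
with $c:=c_e+c_\delta\in(0,1)$. The function $\hat V^i$ is specified only on $\Omega$. We allow any extension to $\mathbb R^n$ with values in $[0,\infty]$.

### 2.2 The Predictive Controller

Let $F:\mathbb R^n\to[0,\infty]$ be any terminal cost; MBS take $F=\hat V^i$. For $K\in\mathbb Z_0$, define
$$V_K(x):=\min\ \sum_{j=0}^{K-1}l(\overline x(j),\overline u(j))+F(\overline x(K)), \tag{4}$$
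where the minimum is over admissible $K$-step trajectories with $\overline x(0)=x$. We set $V_K(x)=\infty$ if there is no such trajectory. As in MBS, finite minima are taken to be attained, which is automatic if $F$ is lower semicontinuous.

The controller with horizon $N$ solves (4) with $K=N$ at the current state. It applies the first input of any minimizer $(\overline x^*,\overline u^*)$. The benchmark $V_\infty(x)$ is the infimum of the total stage cost over all infinite admissible trajectories from $x$.

## 3. MAIN RESULTS

*Assumption 2.* There are $\gamma>1$ and $\varepsilon>0$ such that $V_K(x)\le\gamma\,l(x,0)$ for all $K\in\mathbb Z_1$ and all $x\in\mathcal B_\varepsilon:=\{x: l(x,0)\le\varepsilon\}$.

*Remark 1.* MBS assume this bound on $\Omega$ (their Assumption 3) and assume $\mathcal B_\varepsilon\subset\Omega$ (part of their Assumption 4). Their constant $\gamma$ is likewise common to all horizons, since it determines the horizon and their Lemma 4 applies it to the shorter ones. Their formulas also require $\gamma>1$, which can always be arranged by enlarging $\gamma$.

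Assumption 2 implies that
$$\min\{V_K(x),\gamma\varepsilon\}\le\gamma\,l(x,u)\qquad\text{for all }K\in\mathbb Z_1,\ x,\ u. \tag{5}$$
Indeed, this is trivial if $l(x,u)>\varepsilon$, and otherwise $x\in\mathcal B_\varepsilon$.

Fix a level $\overline V>0$, and let $\mathbb X_{\overline V}:=\{x: V_N(x)\le\overline V\}$. Put
$$\rho:=1-\frac1\gamma,\qquad N_0:=\left\lceil\max\left\{0,\ \frac{\overline V}{\varepsilon}-\gamma\right\}\right\rceil,$$
so that $\overline V\le\gamma\varepsilon+N_0\varepsilon$.

*Lemma 2.* (Budget) Let Assumption 2 hold. Let $(y_j,v_j)$ be an admissible $M$-step trajectory with $N_0\le M\le N$, and let $0\le b\le\min\{V_N(y_0),\overline V\}$. Then
$$b-\sum_{j=0}^{M-1}l(y_j,v_j)\ \le\ \rho^{M-N_0}\min\{b,\gamma\varepsilon\}. \tag{6}$$

**Proof.** Consider the nonincreasing sequence $r_j:=b-\sum_{k<j}l(y_k,v_k)$, $0\le j\le M$. Following the trajectory for $j$ steps and then continuing optimally costs at least $V_N(y_0)\ge b$. Hence
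$$r_j\le V_{N-j}(y_j). \tag{7}$$
By (5), for $j<M$,
$$r_{j+1}=r_j-l(y_j,v_j)\le r_j-\min\{r_j/\gamma,\ \varepsilon\}.$$
Thus $r_j$ drops by at least $\varepsilon$ per step while it exceeds $\gamma\varepsilon$, and so $r_{N_0}\le\min\{b,\gamma\varepsilon\}$. From then on $r_{j+1}\le\rho r_j$, which gives $r_M\le\rho^{M-N_0}r_{N_0}$ and hence (6). ∎

Define
$$\theta:=\gamma\rho^{N-1-N_0},\qquad N_{\overline V}:=N_0+1+\left\lfloor\frac{\log\gamma}{\log(1/\rho)}\right\rfloor. \tag{8}$$
The condition $N>N_{\overline V}$ is equivalent to $\theta<1$.

*Theorem 3.* Let Assumptions 1 and 2 hold, and let $N>N_{\overline V}$. For every $x_0\in\mathbb X_{\overline V}$, problem (4) is feasible at all times and the closed loop satisfies the constraints. The origin is asymptotically stable, its region of attraction contains $\mathbb X_{\overline V}$, and
$$\sum_{k=0}^\infty l(x(k),u(k))\le\frac1\alpha V_\infty(x_0),\qquad \alpha:=(1-\theta)(1-\rho^{N-N_0})\in(0,1]. \tag{9}$$

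**Proof.** *Decrease and feasibility.* Let $x\in\mathbb X_{\overline V}$, let $u$ be the applied input, and put $x^+:=f(x,u)$. Choose the budget
$$b:=\min\{V_N(x),V_N(x^+)\},$$
which is at most $\overline V$ even if $V_N(x^+)$ were infinite. The optimal prediction without its first step is an admissible $(N-1)$-step trajectory from $x^+$. Since $F\ge0$, its stage costs sum to at most $V_N(x)-l(x,u)$. Lemma 2 and (5) therefore give
$$b-V_N(x)+l(x,u)\le\rho^{N-1-N_0}\min\{V_N(x),\gamma\varepsilon\}\le\theta\,l(x,u).$$
If $l(x,u)>0$, this forces $b<V_N(x)$, so $b=V_N(x^+)$. If $l(x,u)=0$, then $x=0$, $u=0$ and $x^+=x$, so again $b=V_N(x^+)$. Hence
$$V_N(x^+)\le V_N(x)-(1-\theta)\,l(x,u). \tag{10}$$
In particular $x^+\in\mathbb X_{\overline V}$. By induction, feasibility and the constraints hold at all times.

*Stability.* Summing (10) yields
$$(1-\theta)\sum_{k=0}^\infty l(x(k),u(k))\le V_N(x_0), \tag{11}$$
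so $x(k)\to0$ by Assumption 1. Every $x_0$ with $\overline\alpha_l(\|x_0\|)\le\min\{\varepsilon,\overline V/\gamma\}$ lies in $\mathbb X_{\overline V}$, and for all $k$ it satisfies
$$\underline\alpha_l(\|x(k)\|)\le V_N(x(k))\le V_N(x_0)\le\gamma\,\overline\alpha_l(\|x_0\|).$$
Thus the origin is also stable.

*Performance.* Apply Lemma 2 with $b=V_N(x_0)$ to the first $N$ steps of any infinite admissible trajectory from $x_0$. These steps alone cost at least $(1-\rho^{N-N_0})V_N(x_0)$. Therefore
$$(1-\rho^{N-N_0})V_N(x_0)\le V_\infty(x_0), \tag{12}$$
and (9) follows from (11). ∎

The statement of MBS also asks that the threshold be at least
$$N_\Omega:=N_0+\left\lceil\frac{\max\{\log\underline\gamma,0\}}{\log(1/\rho)}\right\rceil,\qquad \underline\gamma:=\min\{\gamma,\overline V/\varepsilon\}.$$

*Corollary 4.* (Theorem 5 of MBS) Let $F=\hat V^i$, and let Assumptions 1–4 of MBS and their error bounds with $c_e+c_\delta<1$ hold. For every $\overline V>0$ there is $N_{\overline V}\ge N_\Omega$ such that all conclusions of Theorem 3 hold for $N>N_{\overline V}$.

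**Proof.** Assumption 1 is the same as theirs, and Assumption 2 holds by Remark 1. The threshold (8) is at least $N_\Omega$ because $\underline\gamma\le\gamma$ and $\gamma>1$. ∎

*Remark 5.* The admissible controller assumed by MBS, the feasibility of $h^i$ and the error bounds (3) were not used. The learned cost enters only through its sign and the constants in Assumption 2. Moreover, $\alpha\to1$ exponentially as $N\to\infty$.

## 4. COMPARISON OF THE ESTIMATES

The theorem of MBS asserts only that $N_{\overline V}$ and $\alpha$ exist, but their proof supplies values. With $c_N:=c/(1-c)$ and $\gamma_{\overline V}:=\max\{\gamma,\overline V/\varepsilon\}$, it requires
$$N>N_{\mathrm{MBS}}:=N_0+\left\lceil\frac{\max\{\log\gamma_{\overline V},\ \log(c_N\gamma),\ 0\}}{\log(1/\rho)}\right\rceil.$$
It gives (10) with the factor $c_V:=1-c_N\rho\theta$ in place of $1-\theta$.

Every $N>N_{\mathrm{MBS}}$ satisfies $\theta\le\gamma/\gamma_{\overline V}\le1$. Theorem 3 therefore covers all these horizons unless $\theta=1$. That exception can occur only if $\overline V\le\gamma\varepsilon$, the ratio $\log\gamma/\log(1/\rho)$ is an integer, and $N=N_{\mathrm{MBS}}+1$. For a numerical illustration, take $\gamma=10$ and $\overline V/\varepsilon=30$. Then $N_{\overline V}=42$ for every $c$, whereas $N_{\mathrm{MBS}}=53$ for $c=0.5$ and $N_{\mathrm{MBS}}=75$ for $c=0.97$.

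For small $c$, the factor $c_V$ exceeds $1-\theta$. The budget argument recovers this gain, and the borderline horizon, if the terminal cost is treated as one more stage. This needs a lower bound on $F$ outside $\Omega$, which holds automatically if $F=\infty$ there. MBS tacitly use such a bound when they infer $\overline x^*(N)\in\mathcal B_\varepsilon$ from a small terminal cost.

*Proposition 6.* Let Assumptions 1 and 2 hold, and let $F=\hat V^i$ satisfy (2) and (3). Suppose that $\mathcal B_\varepsilon\subset\Omega$, that $(x,h^i(x))\in\mathbb D$ on $\mathcal B_\varepsilon$, and that $F\ge(1-c)\varepsilon$ outside $\Omega$. If $N>N_\Omega$ and $c\theta<1$, in particular if $N>N_{\mathrm{MBS}}$, then the conclusions of Theorem 3 and inequality (10) hold with $1-\theta$ replaced by
$$\beta:=\frac{1-c\theta}{1-c\theta/\gamma}\ \ge\ c_V.$$

**Proof.** We first show that
$$(1-c)\min\{V_1(z),\varepsilon\}\le F(z)\qquad\text{for all }z. \tag{13}$$
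Outside $\Omega$ this follows from the hypothesis. On $\Omega$, (2) and (3) give
$$l(z,h^i(z))+F(f(z,h^i(z)))\le F(z)+c\,l(z,0).$$
Hence $F(z)\ge(1-c)l(z,0)$, which settles the case $z\notin\mathcal B_\varepsilon$. On $\mathcal B_\varepsilon$ the input $h^i(z)$ is feasible, so $V_1(z)\le F(z)+c\,l(z,0)\le F(z)/(1-c)$. This proves (13).

Now take $x,u,b$ as in the proof of Theorem 3, and let $r_j$ be the remaining budget along the tail of the prediction. Put $z:=\overline x^*(N)$ and
$$d:=b-V_N(x)+l(x,u)=r_{N-1}-F(z).$$
By (7), $r_{N-1}\le V_1(z)$. By (6) and $N>N_\Omega$, we have $r_{N-1}\le\rho^{N-1-N_0}\underline\gamma\varepsilon\le\varepsilon$. Thus (13) gives
$$d\le c\,r_{N-1}\le(c\theta/\gamma)\,r_{N_0}.$$
Lemma 2, applied at $x$ with budget $V_N(x)$ and $M=N_0+1$, shows together with (5) that
$$r_{N_0}=d+V_N(x)-\sum_{j=0}^{N_0}l(\overline x^*(j),\overline u^*(j))\le d+\rho\gamma\,l(x,u).$$
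Solving for $d$ yields
$$d\le\frac{c\rho\theta}{1-c\theta/\gamma}\,l(x,u)=(1-\beta)\,l(x,u).$$
Since $\beta>0$, the rest of the proof of Theorem 3 applies unchanged. Finally, $\theta\le\gamma$ gives $1-\beta\le c_N\rho\theta=1-c_V$. ∎

For the performance index, MBS multiply $c_V$ by $1/(1+c_e)$, using a bound $V_N\le(1+c_e)V_\infty$ that they derive from Heydari (2016). The factor $1-\rho^{N-N_0}$ in (12) is at least as large once $\rho^{N-N_0}\le c_e/(1+c_e)$. For shorter horizons, their bound can replace (12) whenever it is available.

We claim no novelty for the size of these constants. For $N_0=0$, the condition $\theta<1$ is the one given by the linear program of Grüne et al. (2010) with constant $\gamma$. Likewise, $\beta$ is then the index of Köhler et al. (2023, Theorem 7) with $\epsilon_{\mathrm f}=c_N$. Remark 1 of the latter paper also discusses combining the linear program with sublevel-set arguments.

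## 5. CONCLUSION

The stability and suboptimality theorem of MBS follows from one estimate on how quickly an admissible trajectory uses up a budget. For a positive definite stage cost and a horizon-independent local bound on the optimal costs, the proof applies to every nonnegative terminal cost. The accuracy of the value iteration still matters quantitatively: it affects $\gamma$ and, under the hypotheses of Proposition 6, improves the rate of decrease.
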